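# A Short Proof of Convergence of the Generalized SMO Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Keerthi and Gilbert's theorem that the generalized SMO algorithm stops after finitely many steps. It rests on one observation: when the iterates are measured from their limit, every late step empties one variable into another. The result is also extended to ν-SVM problems and supplemented by an explicit bound on the number of steps.

## 1 Introduction.

Sequential Minimal Optimization (SMO) (Platt, 1998) trains a support vector machine by optimizing two dual variables at a time. Keerthi and Gilbert (Keerthi and Gilbert, 2002) introduced a generalized version, GSMO, which may select *any* pair that violates optimality by more than a tolerance $\tau$. Their main theorem says that GSMO always stops. Their proof takes each pair that is selected infinitely often, distinguishes four positions of its limit in a rectangle, and classifies the transitions between interior and boundary along subsequences. Takahashi and Nishi (Takahashi and Nishi, 2005) pointed out that this proof is incomplete and supplied a rigorous one.

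The difficulty lies in *clipped* steps, which are cut short by a bound and may make arbitrarily little progress. The closest earlier treatment of such steps is that of López and Dorronsoro (López and Dorronsoro, 2012), who prove asymptotic convergence for particular selection rules, and its adaptation to constrained regression (Klopfenstein and Vaiter, 2019).[^1] It shows that the number of variables at a bound settles during a run of clipped steps, lists the updates that remain possible, and concludes that only finitely many points can be visited. It is set up for variables that share a range $[0,C]$. With the unequal ranges allowed by Keerthi and Gilbert, a clipped step can lower the number of variables at a bound. A related finiteness argument controls the swap steps of the pairwise Frank-Wolfe method (Lacoste-Julien and Jaggi, 2015), in which one simplex weight is transferred entirely to another.

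In this paper we prove the full theorem without counting active constraints or classifying steps. Two ingredients are borrowed: the descent estimate that makes the iterates converge, which is due to Keerthi and Gilbert and is proved again here, and the idea of the works just cited that strict descent cannot continue on a finite set. What we add is the change of origin to the limit of the iterates, which turns every late step into a complete transfer, whatever the bounds are.

Section 2 states the problem, the algorithm and the theorem. The whole proof is in section 3, which examines one step, and section 4, which examines an infinite run. Section 5 gives two extensions that the proof does not need, and section 6 concludes.

[^1]: The papers of Takahashi and Nishi and of López and Dorronsoro are described from recollection, as their texts were not at hand. No result from them, or from any other paper, is used in the proofs below.

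## 2 Generalized SMO and Its Termination.

The problem, in the variable $\alpha\in R^m$, is

$$\min f(\alpha)=\frac12\alpha^TQ\alpha+p^T\alpha\quad\text{s.t. } a_i\le\alpha_i\le b_i\ \ \forall i;\quad \sum_i y_i\alpha_i=c \qquad (QP)$$

Here $Q$ is symmetric and positive semidefinite, $-\infty\le a_i<b_i\le\infty$, and $y_i\ne0$. The feasible set $\mathcal F$ is assumed to be non-empty, and $f^\star=\inf_{\mathcal F}f$ to be finite. For $\alpha\in\mathcal F$ put

$$F_i(\alpha)=([Q\alpha]_i+p_i)/y_i,$$

$$I_{\rm up}(\alpha)=\{i: y_i>0,\ \alpha_i<b_i\}\cup\{i: y_i<0,\ \alpha_i>a_i\},$$

$$I_{\rm low}(\alpha)=\{i: y_i>0,\ \alpha_i>a_i\}\cup\{i: y_i<0,\ \alpha_i<b_i\}.$$

Fix $\tau>0$. The pair $(i,j)$ is *$\tau$-violating at $\alpha$* if

$$i\in I_{\rm up}(\alpha),\qquad j\in I_{\rm low}(\alpha),\qquad F_j(\alpha)-F_i(\alpha)>\tau. \tag{1}$$

Keerthi and Gilbert also allow the two indices to be listed in the opposite order, which makes no difference to the algorithm.

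**Algorithm GSMO.**

0. Take any $\alpha(0)\in\mathcal F$ and put $k=0$.
1. If no pair is $\tau$-violating at $\alpha(k)$, stop.
2. Take any $\tau$-violating pair at $\alpha(k)$. Obtain $\alpha(k+1)$ by minimizing $f$ over $\mathcal F$ with all variables outside the pair held fixed. Increase $k$ by one and return to step 1.

**Theorem 1** (Keerthi and Gilbert). For every starting point and every choice of pairs, GSMO stops after finitely many steps. ■

We may assume that $y_i=1$ for all $i$. Indeed, in the variables $x_i=y_i\alpha_i$ the problem again has the form QP, with the constraint $\sum_i x_i=c$. Moreover $F_i=\partial f/\partial x_i$, the set $I_{\rm up}$ lists the $x_i$ that are below their upper bounds, and $I_{\rm low}$ lists those that are above their lower bounds. So the substitution takes runs of GSMO to runs of GSMO. From now on $F=\nabla f$, and (1) reads

$$\alpha_i<b_i,\qquad \alpha_j>a_j,\qquad F_j(\alpha)-F_i(\alpha)>\tau. \tag{2}$$

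## 3 A Single Minimization Step.

Let $e_i$ be the $i$-th unit vector and let $L=4\max_{i,j}|Q_{ij}|$.

**Lemma 1.** Let $(i,j)$ be $\tau$-violating at $\alpha\in\mathcal F$. Then step 2 gives $\alpha_{\rm new}=\alpha+t(e_i-e_j)$ with a *length* $t>0$, and:

(a) $f(\alpha)-f(\alpha_{\rm new})\ge\tau t/2$;

(b) if $Lt\le\tau$, the step takes $\alpha_i$ to $b_i$ or $\alpha_j$ to $a_j$. ■

**Proof.** The points available in step 2 are $\alpha+s(e_i-e_j)$, where $s$ ranges over a closed interval that contains $0$ and has right end $\min\{b_i-\alpha_i,\ \alpha_j-a_j\}\in(0,\infty]$. At these points $f$ equals

$$\phi(s)=f(\alpha)-gs+\tfrac12qs^2,$$

where $g=F_j(\alpha)-F_i(\alpha)>\tau$ and $q=Q_{ii}+Q_{jj}-2Q_{ij}\in[0,L]$. This convex quadratic is bounded below on the interval, so it attains its minimum there at some $t$. Since $\phi'(0)<0$ we have $t>0$, and minimality then gives $\phi'(t)=qt-g\le0$. Hence $\phi(0)-\phi(t)=t(g-qt/2)\ge gt/2$, which proves (a). If $Lt\le\tau$ then $\phi'(t)<0$, so $t$ is the right end of the interval. This proves (b). ■

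## 4 Proof of the Termination Theorem.

Suppose that GSMO never stops, and let $t_k$ be the length of the step from $\alpha(k)$. Lemma 1(a) gives $\sum_k t_k\le 2(f(\alpha(0))-f^\star)/\tau<\infty$. Hence $t_k\to0$, and $\alpha(k)$ converges to some $\bar\alpha$. Put

$$r(k)=\alpha(k)-\bar\alpha.$$

A convergent sequence takes any given value other than its limit only finitely often. So there is a $k_0$ such that, for all $k\ge k_0$, we have $Lt_k\le\tau$ and

$$\alpha_h(k)\in\{a_h,b_h\}\ \Longrightarrow\ r_h(k)=0\qquad(h=1,\dots,m). \tag{3}$$

By Lemma 1(b) and (3), a step on a pair $(i,j)$ at a time $k\ge k_0$ makes $r_i$ or $r_j$ zero. It also preserves $r_i+r_j$ and all other components of $r$. Its effect is therefore

$$(r_i,r_j)\ \longmapsto\ (0,\ r_i+r_j)\quad\text{or}\quad(r_i+r_j,\ 0). \tag{4}$$

Take $m$ bins, and place in bin $h$ a token bearing the number $r_h(k_0)$. Carry out each step (4) by emptying one bin into another. Then, for every $k\ge k_0$, $r_h(k)$ is the sum of the tokens in bin $h$. There are only $m^m$ ways to place the tokens in the bins, so some iterate is repeated. This is impossible, because $f$ decreases strictly at every step. Theorem 1 is proved. ■

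## 5 Extensions.

Consider first the ν-SVM classifier (Schölkopf et al., 1998), in the form treated by Keerthi and Gilbert. The indices are divided into two disjoint groups, each with its own constraint $\sum\alpha_i=1$, and a violating pair must lie within one group. We used the equality constraint only to see that a step moves along $e_i-e_j$, and this remains true. Sections 3 and 4 therefore apply unchanged, for two groups or any other number.

Next, the proof in section 4 does not say how large $k_0$ is. A slightly longer argument from Lemma 1 gives an explicit bound. Polynomial bounds are known for specially designed selection rules (Hush et al., 2006), but we know of no earlier one for arbitrary $\tau$-violating pairs. The argument sorts the gradient and keeps track of the variables at their bounds, as Lin (Lin, 2001) does in his asymptotic analysis of Joachims' decomposition method. We keep the normalization $y_i=1$.

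**Theorem 2.** Let $\delta>0$ be a real number with $L\delta\le\tau$ and $\delta\le b_h-a_h$ for all $h$. Then GSMO takes fewer than

$$(m^2+1)\left(1+\frac{2(f(\alpha(0))-f^\star)}{\tau\delta}\right)$$

steps. ■

**Proof.** By Lemma 1(a) it suffices to show that any $m^2+1$ consecutive steps have total length at least $\delta$, for then each such block lowers $f$ by at least $\tau\delta/2$.

Suppose that some block has total length less than $\delta$. Renumber the variables so that $F_1\le\dots\le F_m$ at its start. A step of length $t$ changes any difference $F_j-F_i$ by at most $Lt$, so during the block each difference stays within $\tau$ of its starting value. By (2), every pair $(i,j)$ used in the block had $F_j>F_i$ at the start, and so $i<j$. Define the integer

$$W(\alpha)=\sum_{h:\ \alpha_h=a_h}h\ +\sum_{h:\ \alpha_h=b_h}(m+1-h),$$

which lies between $0$ and $m^2$.

By Lemma 1(b), each step of the block takes $\alpha_j$ to $a_j$ or $\alpha_i$ to $b_i$. Since $0<t<\delta$, the variable that arrives at a bound was strictly between its bounds before the step.

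- If $\alpha_j$ arrives at $a_j$, its contribution to $W$ rises from $0$ to $j$. The contribution of $\alpha_i$ falls by at most $i$, because $\alpha_i$ was below $b_i$.
- If $\alpha_i$ arrives at $b_i$, its contribution rises from $0$ to $m+1-i$. The contribution of $\alpha_j$ falls by at most $m+1-j$, because $\alpha_j$ was above $a_j$.

Either way $W$ rises by at least $j-i\ge1$. This cannot happen $m^2+1$ times in succession. ■

## 6 Conclusion.

We have proved that GSMO terminates under the original hypotheses, which allow a singular $Q$, unequal or infinite bounds, arbitrary nonzero $y_i$ and an arbitrary choice of $\tau$-violating pairs. The single rule (4) replaces the analysis of recurring pairs, the positions of the limit in a rectangle, the subsequences of transitions and the count of active constraints. We do not know whether the factor $m^2+1$ in Theorem 2 has the right order of growth.
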